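# Universal Features from Independent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal representation encodes an input $X\sim D$ so that every task in a class $\mathcal F$ can later be predicted with error $\varepsilon$. Hu, Jayant, Li, Okoroafor and Shetty showed that $O(d^*\log(1/\varepsilon))$ bits suffice, where $d^*$ is the dual VC dimension. They learn such a representation from an unlabeled sample shared by the encoder and the decoder. We ask whether the sample has to be shared, and show that in general it does. For a class with primal and dual VC dimension two, parties with independent samples cannot beat a coin flip using any bounded number of samples and bits. This holds even if they interact and one of them knows $D$. For classes of VC dimension $d$, the parties may need $\Omega(d/\varepsilon)$ shared samples, however many private ones they have. We match this bound up to a factor $\log(1/\varepsilon)$ at the optimal length, which answers a question of Hu et al. In contrast, no shared sample is needed for Littlestone classes, halfspaces, or neural networks of fixed architecture. For these classes, two independent training runs with a common random seed can produce nearly the same encoder, of length $O(d^*\log(1/\varepsilon))$.

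**Keywords:** feature learning, dual VC dimension, communication complexity, replicability

## 1 Introduction

A learned code is useful only if its reader knows what the codewords mean. The writer and the reader often learn from the same population but from different data, as in the following cases.

- *Stitching models.* One team trains an encoder, another trains a task head, and the two are composed without further training. A common method aligns them through anchor examples that both teams have seen (Moschella et al., 2023).
- *Releasing features.* A hospital publishes a short code for each new record. It cannot publish the records that define the code, so analysts must infer its meaning from records of their own.
- *Reporting a measurement.* A sensor and a server have separate logs of past readings. If the sensor reports the approximate percentile of a new reading, the server can answer any threshold query with small error.

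Percentiles work because the distribution defines them and either side can estimate them. Does every class of finite VC dimension have features of this kind?

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $d$ and dual VC dimension $d^*$, with $1\le d,d^*<\infty$, and let $0<\varepsilon,\delta\le 1/4$. Following Hu et al. (2026), a *universal representation* of length $b$ and error $\varepsilon$ is an encoder $\mathsf{Enc}:\mathcal X\to\{0,1\}^b$ and a decoder $\mathsf{Dec}$ with

$$\sup_{f\in\mathcal F}\ \Pr_{X\sim D}[\mathsf{Dec}(\mathsf{Enc}(X),f)\ne f(X)]\le\varepsilon. \tag{1}$$

**Proposition 1.1 (Hu et al., 2026, Theorem 4.1).** *For every $D$ there is a universal representation with error $\varepsilon$ and length at most $4d^*\log(1/\varepsilon)$. Its encoder depends only on the values of at most $(4d^*/\varepsilon)\log(1/\varepsilon)$ members of $\mathcal F$.*

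This length is optimal in the worst case, up to a constant factor. When $D$ is unknown, a *shared-sample learner* builds both maps from one sample and satisfies (1) with probability $1-\delta$.

**Proposition 1.2 (Hu et al., 2026, Theorem 1.2).** *There are shared-sample learners with*

*(a) length $O(d^*\log(1/\varepsilon))$, from $\varepsilon^{-O(d^*)}+O(\log(1/\delta)/\varepsilon)$ samples;*

*(b) length $O(dd^*\log(1/\varepsilon))$, from $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples.*

Their Question 5.5 asks whether the length in (a) can be reached with polynomially many samples.

The sample plays two roles here. It gives information about $D$, and it gives the two sides common points of reference. The following model separates these roles.

In an *$(a,n,b)$-protocol*, Alice holds $X\sim D$ and Bob holds $f\in\mathcal F$. Both see a public random seed and $a$ shared samples from $D$. Each also has $n$ private samples from $D$, and all draws are independent. They exchange at most $b$ bits, in any number of rounds, and Bob predicts $f(X)$. The protocol may depend on $\mathcal F$ but not on $D$. Its *error* is the supremum over $D$ and $f$ of the probability of a wrong prediction.

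A shared-sample learner gives a one-way $(a,0,b)$-protocol with error $\varepsilon+\delta$. Our question concerns $a=0$.

### 1.1 Our Contributions

Our main result is that private samples cannot replace shared ones.

**Theorem 1.3 (Sharing is necessary).** *There is a class on a countable domain with $d=d^*=2$ such that, for all $n$ and $b$, every $(0,n,b)$-protocol has error at least $1/2$.*

The tasks are segments of walks in a layered expander. The hard distribution is spread over two random walks, and Alice only has to say which walk contains $X$. To do so, the parties must agree on names for the walks. Expansion shows that names computed from separated ranges of layers are almost uncorrelated. Two independent samples, however, occupy interleaved layers. We use Ramsey's theorem and Hilbert's inequality to find a set of layers on which interleaving barely changes the correlation.

We next determine how many samples must be shared, up to a logarithmic factor.

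**Theorem 1.4 (The number of shared samples).**

*(a) For all $d\ge2$, $n$ and $b$, there is a finite class of VC dimension at most $d$ for which every $(a,n,b)$-protocol with error $\varepsilon<1/36$ has $a\ge d/(36\varepsilon)$.*

*(b) Every class has a shared-sample learner of length $O(d^*\log(1/\varepsilon))$ that uses $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples.*

Part (b) combines the length in Proposition 1.2(a) with the sample size in Proposition 1.2(b). It answers Question 5.5 of Hu et al. affirmatively.

Many familiar classes avoid the obstruction in Theorem 1.3. Consider a learner that maps a sample $S$ and a seed $\omega$ to a pair $(\mathsf{Enc}_{S,\omega},\mathsf{Dec}_{S,\omega})$. We call it *$(\varepsilon,\delta)$-stitchable* if, for every $D$, the following hold with probability $1-\delta$ over $\omega$ and two independent samples $S,S'$:

- $\Pr_{X\sim D}[\mathsf{Enc}_{S,\omega}(X)\ne\mathsf{Enc}_{S',\omega}(X)]\le\varepsilon$;
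- the mixed pair $(\mathsf{Enc}_{S,\omega},\mathsf{Dec}_{S',\omega})$ satisfies (1).

**Theorem 1.5 (Learning without a shared sample).** *Suppose that $\mathcal F$ has finite Littlestone dimension, or is definable in an o-minimal expansion of the real field. Then it has an $(\varepsilon,\delta)$-stitchable learner of length at most $4d^*\log(8/\varepsilon)$, whose sample size does not depend on $D$. For a fixed definable class, the sample size is polynomial in $1/\varepsilon$ and $1/\delta$.*

Definable classes include halfspaces and polynomial threshold functions of fixed dimension and degree. By Wilkie (1996), they also include classifiers computed by a fixed network with ReLU, sigmoid or softmax units.

#### 1.1.1 Additional Results

**One informed party.** The lower bound persists if either party knows $D$ exactly. It also holds when the task is drawn from a distribution that both parties can sample (Theorem 3.4).

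**Length is never the obstacle.** If a class has protocols with arbitrarily small error and no shared sample, then it has stitchable learners of length $O(d^*\log(1/\varepsilon))$ (Corollary 5.3).

**Dimension two is the first hard case.** Finite classes with $\min\{d,d^*\}=1$ have stitchable learners with a common bound on the sample size (Corollary 5.7).

### 1.2 Related work

**Communication with uncertain context.** Kremer, Nisan and Ron (1999) showed that $O(d^*)$ bits give constant error under any product distribution. Their protocol depends on that distribution. Theorem 3.4 shows that this knowledge cannot be replaced by private samples, even for just one party. Juba et al. (2011) and Haramaty and Sudan (2014) study lossless compression when the parties hold priors that are pointwise close. Independent samples give no such closeness, since their supports may be disjoint. Ghazi et al. (2016) study uncertainty about the function when the distribution is known.

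**Replicability and privacy.** Replicable algorithms return the same output on independent samples (Impagliazzo et al., 2022). Hopkins, Impagliazzo and Ye (2025) show that every VC class has a supervised learner whose independent runs agree on most inputs. Theorem 1.3 shows that the analogous statement for representations is false.

Hopkins et al. also prove that exact replication can require $\tilde\Omega(d/\varepsilon)$ shared samples, and Alon, Bassily and Moran (2019) prove a related bound for privacy. Those requirements already fail for thresholds when nothing is shared. Thresholds are covered by Theorem 1.5, so our lower bounds need a different obstruction. Our use of Ramsey's theorem follows the strategy of Alon, Livni, Malliaris and Moran (2019).

**Alignment of representations.** Huh et al. (2024) conjecture that separately trained representations converge. Syrota et al. (2026) show that the alignment between unpaired representations is identifiable under geometric and symmetry-breaking assumptions. We make no assumption on $D$, and ask whether a learner can always break the symmetry itself.

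## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, use $\log$ for the binary logarithm, and use $\log^*$ for its iterated version. The letter $C$ denotes absolute constants. The dual VC dimension is the largest number of functions in $\mathcal F$ whose joint values realize all binary patterns. A party's private coins are treated as part of its sample. In the upper bounds we assume, as Hu et al. do, that the learning rules and events involved are measurable.

**Fact 2.1 (VC classes).**

(i) $\mathcal F$ induces at most $(m+1)^d$ labelings of $m$ points, and $d<2^{d^*+1}$ (Assouad, 1983).

(ii) Under every distribution, some $(C/\varepsilon)^d$ or fewer members form an $\varepsilon$-cover of $\mathcal F$ in disagreement probability (Haussler, 1995).

(iii) Given $O((d\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ samples, the following hold with probability $1-\delta$. Members that agree on the sample are $\varepsilon$-close. The sample also yields a cover as in (ii), together with an $\varepsilon$-close cover member for each $f$ (Hu et al., 2026, proof of Theorem 5.3).

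(iv) For events of VC dimension $v$ and $R$ samples, the largest difference between frequency and probability has expectation $O(\sqrt{v/R})$ (Anthony and Bartlett, 1999).

**Fact 2.2 (Correlated sampling; see Holenstein, 2007).** For every finite set there are a random seed $\sigma$ and a map $\mathrm{CS}$ such that, for all distributions $p,p'$ on the set,

$$\mathrm{CS}(p,\sigma)\sim p,\qquad \Pr[\mathrm{CS}(p,\sigma)\ne\mathrm{CS}(p',\sigma)]\le\|p-p'\|_1 .$$

**Fact 2.3 (Ramsey's theorem; Erdős and Rado, 1952).** For all $r,s,c$ there is $\ell$, with $\log^*\ell\le r+\log^*(sc)+O(1)$, such that every $c$-coloring of the $r$-subsets of $[\ell]$ is constant on the $r$-subsets of some $s$-set.

**Fact 2.4 (Hilbert's inequality; see Hardy, Littlewood and Pólya, 1952).** The matrix with zero diagonal and off-diagonal entries $1/(t-s)$ has operator norm at most $\pi$. Hence vectors $u_1,\dots,u_m,v_1,\dots,v_m$ in the unit ball of a real Hilbert space satisfy

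$$\Big|\sum_{s<t}\frac{\langle u_s,v_t\rangle-\langle u_t,v_s\rangle}{t-s}\Big|\le\pi m .$$

## 3 A class that needs a shared sample

We construct the class, prove a lemma about vectors indexed by sets of layers, and then combine the two.

### 3.1 Segments of expanding walks

Fix $\ell\ge3$ and $0<\lambda<1$. The first step is the usual argument for random Cayley graphs.

**Lemma 3.1 (Step sets).** *For some $q=O(\ell\log(\ell/\lambda))$ with $2^{-q}\le\lambda$, there are sets $\Gamma_1,\dots,\Gamma_{\ell-1}\subseteq\mathbb F_2^q$ such that*

*(i) the sums $u_1+\dots+u_{\ell-1}$ with $u_i\in\Gamma_i$ are all distinct;*

*(ii) every nontrivial character has average at most $\lambda$ in absolute value on each $\Gamma_i$.*

**Proof.** Form each $\Gamma_i$ from $s=\lceil8q/\lambda^2\rceil$ independent uniform elements. Two different tuples of indices give equal sums with probability $2^{-q}$. So some two sums coincide with probability at most $s^{2\ell}2^{-q}$. If none do, the elements within each list are also distinct. By Hoeffding's inequality, (ii) fails with probability at most $2\ell\,2^qe^{-4q}$. Both bounds are below $1/2$ for $q=\lceil C\ell\log(\ell/\lambda)\rceil$ with $C$ large. ∎

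A *walk* is a sequence $v_1,\dots,v_\ell\in\mathbb F_2^q$ with $v_{i+1}-v_i\in\Gamma_i$. The domain is $[\ell]\times\mathbb F_2^q$, and the first coordinate of a point is its *layer*. The class $\mathcal F_{\ell,\lambda}$ consists of the indicators of all *segments* $\{(i,v_i):s\le i\le t\}$ of walks. By (i), two walks that agree at two layers agree at every layer between them.

**Lemma 3.2 (Dimensions).** *The class $\mathcal F_{\ell,\lambda}$ has $d=d^*=2$.*

**Proof.** Segments of a single walk show that both dimensions are at least two.

Three shattered points would lie on one segment. Every segment through the outer two then contains the middle one, so $d\le2$.

Suppose three segments realize all patterns. They have a common point, say at layer $i$. For each pair of them, some point lies in exactly that pair, and it is not at layer $i$. Two of these three points lie on the same side of $i$, say at layers $i<s\le t$. The two segments through the point at layer $t$ coincide on layers $i,\dots,t$. But the point at layer $s$ belongs to a different pair, so it lies in exactly one of these two segments. This contradiction gives $d^*\le2$. ∎

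A *random walk* has a uniform starting point and independent uniform steps. Let $\mathbf V=(V^0,V^1)$ be two independent random walks. Suppose $\phi$ is a mean-zero function of layers $1,\dots,i$ of $\mathbf V$, and $\psi$ is a function of the remaining layers. Then

$$|\mathbb E[\phi\psi]|\le\lambda\|\phi\|_2\|\psi\|_2. \tag{2}$$

Indeed, the Markov property lets us replace $\phi$ and $\psi$ by their conditional expectations given $\mathbf V_i$ and $\mathbf V_{i+1}$, respectively. Both layers are uniformly distributed. The transition between them is convolution with the uniform distribution on $\Gamma_i\times\Gamma_i$, whose nontrivial Fourier coefficients are at most $\lambda$ in absolute value.

### 3.2 Interleaved sets behave like separated sets

The next lemma is a finite, quantitative form of the stability of Hilbert space in the sense of Krivine and Maurey (1981).

**Lemma 3.3 (Interleaving).** *For every $k\ge1$ and $0<\lambda<1$, there are $m\ge k^2/\lambda$ and $\ell$, with $\log^*\ell=O(k+\log^*(1/\lambda))$, for which the following holds.*

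*Let $(h_I)$ be vectors in the unit ball of a real Hilbert space, indexed by the $k$-subsets of $[\ell]$. Suppose $\langle h_I,h_J\rangle\le\lambda$ whenever $\max I<\min J$. Then some $L\subseteq[\ell]$ of size $3m$ satisfies*

$$\langle h_I,h_J\rangle\le4\lambda\qquad\text{for all disjoint }k\text{-sets }I,J\subseteq L .$$

**Proof.** Put $\eta=\lambda/k^2$ and $m=\lceil e^{1+\pi/\eta}\rceil\ge k^2/\lambda$. The *word* of a disjoint pair $(I,J)$ lists the elements of $I\cup J$ in increasing order, writing $0$ for $I$ and $1$ for $J$.

Color each $2k$-set by the list of integers $\lfloor\langle h_I,h_J\rangle/\eta\rfloor$, with one entry for each word that splits the set into $I$ and $J$. There are at most $(2/\eta+2)^{4^k}$ colors. For an $\ell$ of the stated size, Fact 2.3 gives a set $L$ of size $3m$ and numbers $c_w$ such that

$$c_w\le\langle h_I,h_J\rangle<c_w+\eta$$

for every disjoint pair in $L$ with word $w$.

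Suppose $w'$ is obtained from $w$ by changing an adjacent $01$ to $10$. Place the letters before these two on the smallest elements of $L$, and the letters after them on the largest. This defines sets $I_0,J_0$ of size $k-1$ and leaves at least $m$ elements $y_1<\dots<y_m$ in the gap. Set $u_s=h_{I_0\cup\{y_s\}}$ and $v_t=h_{J_0\cup\{y_t\}}$.

For $s<t$, the difference $\langle u_s,v_t\rangle-\langle u_t,v_s\rangle$ is within $\eta$ of $c_w-c_{w'}$. Fact 2.4 therefore gives

$$(|c_w-c_{w'}|-\eta)\sum_{s<t}\frac1{t-s}\le\pi m .$$

The sum equals $\sum_{j=1}^m(m-j)/j\ge m(\ln m-1)\ge\pi m/\eta$. Hence $|c_w-c_{w'}|\le2\eta$.

Every word is reached from $0^k1^k$ by at most $k^2$ such changes, and $c_{0^k1^k}\le\lambda$. Each inner product in question is thus at most $\lambda+2k^2\eta+\eta\le4\lambda$. ∎

### 3.3 The lower bound

We work in a more generous model. The inputs are $(X,f)\sim D\times Q$, where $Q$ is a distribution on tasks. One party, either Alice or Bob, is *informed* and is given $D$ and $Q$. The other is *uninformed* and receives $n$ samples from each.

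**Theorem 3.4 (One informed party does not suffice).** *For all $n,b\ge0$ and $0<\gamma<1/2$, there are a class $\mathcal F_{\ell,\lambda}$ and a finite list of pairs $(D,Q)$ such that every public-coin $b$-bit protocol in this model errs with probability at least $1/2-\gamma$ on some pair. The domain size $N$ satisfies $\log^*N=O(n+\log^*(2^b/\gamma))$.*

**Proof.** Set $k=3(n+1)$ and $\lambda=\gamma^2/(9\cdot4^b)$, and take $m,\ell$ from Lemma 3.3. The bound on $N=\ell2^q$ follows from Lemmas 3.1 and 3.3.

*The instances.* Let $L\subseteq[\ell]$ have size $3m$, and split it into consecutive thirds $L^-,L^0,L^+$. Together with a pair of walks $\mathbf V$, it defines $D$ and $Q$ as follows.

- A point from $D$ is $(i,V^j_i)$, for a uniform bit $j$ and a uniform $i\in L^0$.
- A task from $Q$ is the segment of $V^j$ from layer $s$ to layer $t$, for a uniform bit $j$ and uniform $s\in L^-$, $t\in L^+$.

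We call $j$ the *side* of the draw. The parties see points and tasks, but not their sides.

*Rectangles.* Fix a protocol and include all its coins in the seed $\omega$. For each seed there are at most $2^b$ transcripts, and each corresponds to a rectangle of views. Thus the output $o$ satisfies

$$(-1)^{o}=\sum_{z=1}^{2^b}\alpha_{\omega,z}\,\beta_{\omega,z}. \tag{3}$$

Here $\alpha_{\omega,z}\in[-1,1]$ depends only on the uninformed party's view, and $\beta_{\omega,z}\in[-1,1]$ only on the informed party's view.

*Choosing the layers.* Give the uninformed party one unused extra draw, so that its view, including its own input, consists of $n+1$ points and $n+1$ tasks. These involve $k$ layer indices.

For any $k$-set $I\subseteq[\ell]$, generate a view from $(I,\mathbf V)$ as follows. Use the smallest third of $I$ as left endpoints, the middle third as the layers of the points, and the largest third as right endpoints. Assign each third in a uniformly random order, and choose all sides uniformly. Let $j$ be the side of the party's own input, and define

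$$h_I(\omega,z,\mathbf V)=\mathbb E\big[(-1)^j\alpha_{\omega,z}(\text{view})\big],$$

where the expectation is over the orders and the sides. This definition does not involve $L$.

Regard $h_I$ as a vector in $L_2$, with $z$ uniform and $\mathbf V$ a pair of independent random walks. It is bounded by one and depends only on layers $\min I,\dots,\max I$ of $\mathbf V$. Exchanging $V^0$ and $V^1$ has the same effect on the view as flipping all sides, so it negates $h_I$. Hence $h_I$ has mean zero for every fixed $(\omega,z)$.

By (2), $\langle h_I,h_J\rangle\le\lambda$ whenever $\max I<\min J$. Let $L$ be the set given by Lemma 3.3.

*Bounding the advantage.* Run the protocol with this $L$ and a random $\mathbf V$. Let $E$ be the event that the uninformed party's $k$ layer indices are distinct. It fails with probability at most $k^2/m\le\lambda$.

Given $E$, these indices form a random set $I$ that is independent of $(\omega,\mathbf V)$, and the view is generated from $(I,\mathbf V)$ as above. Two independent copies of $I$ intersect with probability at most $k^2/m\le\lambda$. So $\bar h=\mathbb E_Ih_I$ satisfies $\|\bar h\|^2\le5\lambda$.

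Let $j'$ be the side of the informed party's input. Given $(\omega,\mathbf V)$, the two parties' draws are independent. By (3),

$$\big|\mathbb E[(-1)^{o+j+j'}\mid E]\big|\le\sum_z\mathbb E_{\omega,\mathbf V}|\bar h(\omega,z,\mathbf V)|\le2^b\sqrt{5\lambda}.$$

Finally, $f(X)=1$ exactly when $j=j'$, unless the two walks meet at the layer of $X$. That has probability $2^{-q}\le\lambda$. Therefore

$$\big|\mathbb E(-1)^{o+f(X)}\big|\le3\lambda+2^b\sqrt{5\lambda}\le2\gamma .$$

The error averaged over $\mathbf V$ is at least $1/2-\gamma$, so some $\mathbf V$ has at least this error. ∎

**Proof of Theorem 1.3.** Take the disjoint union of the classes in Theorem 3.4 over all $n,b$ and $\gamma=1/3,1/4,\dots$, extending each function by zero. Three shattered points, or three functions realizing all patterns, would belong to one component. The proof of Lemma 3.2 therefore gives $d=d^*=2$.

A $(0,n,b)$-protocol restricts to each component. It is a special case of the model above, because an informed party can draw its own samples. Its error is thus at least $1/2-\gamma$ for arbitrarily small $\gamma$. ∎

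## 4 How many samples must be shared?

### 4.1 A lower bound

We hide hard instances in regions that the shared sample is likely to miss. This dilution idea is used by Alon, Bassily and Moran (2019) and by Hopkins et al. (2025).

**Proof of Theorem 1.4(a).** Apply Theorem 3.4 with $\gamma=1/6$. For the resulting class there are finitely many deterministic $(0,n,b)$-protocols and finitely many relevant pairs $(D,f)$. The minimax theorem gives a distribution $\Pi$ on these pairs under which every $(0,n,b)$-protocol has average error at least $1/3$.

Let $r=\lfloor d/2\rfloor$. The new domain consists of $r$ copies of the old one and an extra point $\bot$. A task chooses one old task on each copy and is zero at $\bot$. The VC dimension is at most $2r\le d$.

Assume first that $a\ge d$. Draw $(D_i,f_i)\sim\Pi$ independently for $i\in[r]$. Give copy $i$ mass $1/(2a)$, distributed according to $D_i$, and put the remaining mass on $\bot$. Bob's task is $(f_1,\dots,f_r)$.

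Let $E_i$ be the event that $X$ lies in copy $i$ and no shared sample does. These events are disjoint and independent of the drawn pairs, and each has probability at least $1/(4a)$.

Conditioned on $E_i$, the execution is a $(0,n,b)$-protocol for $(D_i,f_i)$. The public seed supplies the other pairs and the shared sample. Each party can then generate its private sample from at most $n$ draws of $D_i$. So the conditional error is at least $1/3$, and the total error is at least $r/(12a)\ge d/(36a)$.

If $a<d$, adding unused shared samples shows that the error is at least $1/36$. ∎

### 4.2 Optimal length from few samples

The learner runs multiplicative weights over a cover, as in Appendix E.2 of Hu et al., but uses only one sample per round. This gives a short list of encoders that is accurate on average. We then assign one encoder to each input at random and store frequent inputs exactly. A separate treatment of heavy points also appears in Hopkins et al. (2025).

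**Proof of Theorem 1.4(b).** It suffices to obtain error $8\varepsilon$ and failure probability $4\delta$. If $\log(1/\delta)\ge\varepsilon^{-Cd^*}$ for a suitable $C$, Proposition 1.2(a) already gives the claim. We may therefore assume $\log\log(1/\delta)=O(d^*\log(1/\varepsilon))$.

*A cover.* Use Fact 2.1(iii) to obtain an $\varepsilon$-cover $\mathcal F_0$. Replace each input $x$ by its pattern $y=(g(x))_{g\in\mathcal F_0}$, and let $p_y$ be the mass of $y$. The set $\mathcal Y$ of patterns, viewed as a class on $\mathcal F_0$, has VC dimension at most $d^*$. Put

$$T=\lceil\ln(|\mathcal F_0|/\delta)/\varepsilon\rceil .$$

Then $T$ is of the order of the claimed sample size. Since $d<2^{d^*+1}$, we also have $\log T=O(d^*\log(1/\varepsilon))$.

*A list of encoders.* Give each $g\in\mathcal F_0$ weight one. In round $\tau\in[T]$, let $Q_\tau$ be proportional to the weights. Fact 2.1(ii), applied to $\mathcal Y$, gives a map $r_\tau:\mathcal Y\to\mathcal Y$ with at most $K=(C/\varepsilon)^{d^*}$ values such that

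$$\Pr_{g\sim Q_\tau}[r_\tau(y)_g\ne y_g]\le\varepsilon\qquad\text{for every }y .$$

Draw a fresh pattern, and double the weight of each $g$ on which $r_\tau$ errs for that pattern.

The total weight grows by a factor of at most $1+\varepsilon$ per round. So the number $N_g$ of doublings of $g$ satisfies $2^{N_g}\le|\mathcal F_0|e^{\varepsilon T}\le e^{2\varepsilon T}$.

Let $e_\tau(g)$ be the error of $r_\tau$ on $g$ under $D$. Given the past, round $\tau$ multiplies $2^{-N_g}$ by a factor with mean $1-e_\tau(g)/2\le e^{-e_\tau(g)/2}$. Hence

$$\mathbb E\Big[2^{-N_g}\exp\Big(\tfrac12\sum_\tau e_\tau(g)\Big)\Big]\le1 .$$

By Markov's inequality and a union bound, with probability $1-\delta$ the bracketed quantity is at most $e^{\varepsilon T}$ for every $g$. In that case $\frac1T\sum_\tau e_\tau(g)\le6\varepsilon$ for every $g$. Fix such an outcome.

*One encoder.* Draw a further Poisson number of samples, with mean $T$. Each pattern $y$ is unseen in this batch with probability $e^{-Tp_y}$, independently of the others. Choose independent uniform indices $\tau(y)\in[T]$. Encode a seen pattern by itself and an unseen pattern by $r_{\tau(y)}(y)$.

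Fix $g$. Let $\xi_g$ be the error of this encoder on $g$, and let $\theta_y$ be the fraction of rounds with $r_\tau(y)_g\ne y_g$. Then

$$\mathbb E\,e^{T\xi_g}=\prod_y\big(1+\theta_ye^{-Tp_y}(e^{Tp_y}-1)\big)\le\exp\Big(T\sum_yp_y\theta_y\Big)\le e^{6\varepsilon T}.$$

So, with probability $1-\delta$, every $g\in\mathcal F_0$ has $\xi_g\le7\varepsilon$. Decoding $f$ through its cover member gives error at most $8\varepsilon$.

The last batch exceeds $3T$ samples with probability at most $e^{-T}\le\delta$, and we then abort. Otherwise the encoder takes at most $(K+3)T$ values, which need $O(d^*\log(1/\varepsilon))$ bits. ∎

## 5 Learning without a shared sample

We first reduce stitchable learning to a weaker goal, in which the code may be long and the decoder knows $D$. We then reach this goal for the classes in Theorem 1.5.

For a random variable $W$, write $\mathrm{err}(f\mid W)=\min_\beta\Pr[\beta(W)\ne f(X)]$.

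**Definition 5.1 (Sampled encoder).** An *$(n,M)$-sampled encoder* computes $Z=\alpha(\omega,S,X)\in[M]$ from a public seed $\omega$, a private sample $S\sim D^n$, and $X\sim D$. It has *error* $\eta$ if $\mathrm{err}(f\mid\omega,Z)\le\eta$ for all $D$ and $f$.

A class is *alignable* if it has such an encoder for every $0<\eta<1$. It is *polynomially alignable* if $n$ and $M$ can be bounded by a polynomial in $1/\eta$.

### 5.1 From any bounded length to the optimal length

We make the sampled encoder reproducible, and then select a compression of its output that both runs agree on. The selection combines the exponential mechanism (McSherry and Talwar, 2007) with correlated sampling, a standard route to replicability (Bun et al., 2023).

**Theorem 5.2 (Length reduction).** *Put $\varepsilon_0=\varepsilon/8$, $t=(4d^*/\varepsilon_0)\log(1/\varepsilon_0)$ and $\eta=\varepsilon_0\delta/(4t)$. An $(n,M)$-sampled encoder with error $\eta$ yields an $(\varepsilon,\delta)$-stitchable learner of length $b=\lfloor4d^*\log(8/\varepsilon)\rfloor$. Its sample size is polynomial in $n,M,d,d^*,1/\varepsilon,1/\delta$.*

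**Proof.** The learner's seed consists of $\omega$ and two independent seeds $\sigma_1,\sigma_2$ for correlated sampling. We define an ideal encoder from $D$ and the seed, and show that each run approximates it.

*The ideal encoder.* For fixed $\omega$, let $w(x)$ be the distribution of $\alpha(\omega,S,x)$. Put $Y(x)=\mathrm{CS}(w(x),\sigma_1)$. For $\phi:[M]\to\{0,1\}$ and $c:[M]\to\{0,1\}^b$, define

$$\mathrm{loss}(f,\phi)=\Pr_X[\phi(Y(X))\ne f(X)],\qquad s(c)=\sup_f\ \min_{\beta:\{0,1\}^b\to\{0,1\}}\mathrm{loss}(f,\beta\circ c).$$

Let $\mathsf{Enc}^\star$ be the encoder from Proposition 1.1 for $D$ and error $\varepsilon_0$. It is determined by at most $t$ tasks. The triple $(\omega,X,Y(X))$ has the same law as $(\omega,X,Z)$, so each of these tasks can be decoded from $(\omega,Y(X))$ with error $\eta$. Hence $\mathsf{Enc}^\star(X)$ can be decoded with error $t\eta$. By Markov's inequality, with probability $1-\delta/4$ over $(\omega,\sigma_1)$ this decoding error is at most $\varepsilon_0$. In that case $\min_cs(c)\le2\varepsilon_0$.

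Set $\kappa=(bM+\ln(4/\delta))/\varepsilon_0$, let $P(c)\propto e^{-\kappa s(c)}$, and put $c_0=\mathrm{CS}(P,\sigma_2)$. The probability that $s(c_0)$ exceeds the minimum by more than $\varepsilon_0$ is at most $2^{bM}e^{-\kappa\varepsilon_0}\le\delta/4$. Thus $s(c_0)\le3\varepsilon_0$ with probability $1-\delta/2$. The ideal encoder is $c_0\circ Y$.

*One run.* Draw $R$ independent blocks $S_1,\dots,S_R$ of $n$ samples. Let $\hat w(x)$ be the empirical distribution of the values $\alpha(\omega,S_i,x)$, and put $\hat Y(x)=\mathrm{CS}(\hat w(x),\sigma_1)$.

On $R$ further samples, let $\widehat{\mathrm{loss}}(f,\phi)$ be the frequency of $\phi(\hat Y(x))\ne f(x)$. Define $\hat s$ and $\hat P$ from these frequencies, and put $\hat c=\mathrm{CS}(\hat P,\sigma_2)$. The run outputs the encoder $\hat c\circ\hat Y$. Its decoder for $f$ minimizes $\widehat{\mathrm{loss}}(f,\beta\circ\hat c)$ over $\beta$.

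*Comparison.* Define

$$\Delta=\Pr_X[\hat Y(X)\ne Y(X)]+\sup_{f,\phi}\Big|\widehat{\mathrm{loss}}(f,\phi)-\Pr_X[\phi(\hat Y(X))\ne f(X)]\Big| .$$

By Fact 2.2, the first term has mean at most $\mathbb E\|\hat w(X)-w(X)\|_1\le\sqrt{M/R}$. For fixed $\hat Y$ there are $2^M$ choices of $\phi$, so the events in the second term have VC dimension $O(d+M)$. By Fact 2.1(iv), some $R=O((d+M)\kappa^2/\delta^2)$ gives $\mathbb E\Delta\le\delta/(20\kappa)$.

We have $|\widehat{\mathrm{loss}}-\mathrm{loss}|\le\Delta$ everywhere, and hence $|\hat s-s|\le\Delta$. It follows that $\hat P\ge e^{-2\kappa\Delta}P$ and $\|\hat P-P\|_1\le4\kappa\Delta$. Since $\kappa\ge1/\varepsilon_0$,

$$\Pr[\hat c\ne c_0\text{ or }\Delta>\varepsilon_0]\le5\kappa\,\mathbb E\Delta\le\delta/4 .$$

With probability $1-\delta$, both runs avoid this event and $s(c_0)\le3\varepsilon_0$. Each encoder then differs from the ideal one on mass at most $\varepsilon_0$, so they differ from each other on mass at most $2\varepsilon_0$. Either run's decoder, applied to the ideal encoder, has error at most $s(c_0)+2\varepsilon_0\le5\varepsilon_0$ for every task. The mixed pair therefore has error at most $6\varepsilon_0\le\varepsilon$. ∎

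**Corollary 5.3 (Equivalent formulations).** *The following are equivalent.*

*(i) For every $\eta>0$, some $(0,n,b)$-protocol has error at most $\eta$.*

*(ii) The class is alignable.*

*(iii) For all $\varepsilon,\delta$, there is an $(\varepsilon,\delta)$-stitchable learner of length at most $4d^*\log(8/\varepsilon)$.*

**Proof.** Given (i), let $Z$ list the bit that Alice would send at each of her nodes in the protocol tree. Bob's output is a function of $(\omega,Z)$, his task, and his independent sample. This gives (ii). Theorem 5.2 shows that (ii) implies (iii). A stitchable learner gives a one-way protocol with error $\varepsilon+\delta$, so (iii) implies (i). ∎

### 5.2 Littlestone classes

We use the global stability theorem of Bun, Livni and Moran (2020, Section 4). Suppose $\mathcal F$ has finite Littlestone dimension and $\eta>0$. Then there are $m$, $\rho>0$ and a randomized algorithm on $m$ labeled examples with the following property. For every $D$ and $f\in\mathcal F$, there is a function $h_f$ with $\Pr_D[h_f\ne f]\le\eta$ that the algorithm outputs with probability at least $\rho$ on examples labeled by $f$.

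**Proposition 5.4.** *Every class of finite Littlestone dimension is alignable.*

**Proof.** Let $Q$ be the output distribution of this algorithm on $m$ samples with uniformly random labels. Then $Q(h_f)\ge\rho'=\rho2^{-m}$ for every $f$.

Fix a linear order $\prec$ on the possible outputs. The encoder draws $R$ independent functions from $Q$, sorts them, and sends their values at $X$ in that order.

Fix $f$ and put $u=Q(\{h:h\prec h_f\})+\rho'/2$. By Hoeffding's inequality, except with probability $2e^{-R\rho'^2/2}$, fewer than $uR$ draws precede $h_f$ and at least $uR$ draws precede or equal it. The function in position $\lceil uR\rceil$ is then $h_f$. Reading that bit gives error at most $2\eta$ once $R$ is large enough, independently of $D$ and $f$. ∎

### 5.3 Definable classes

The next lemma generalizes percentiles. Say that a class $\mathcal C$ *compares* $\mathcal F$ if, for all $g,g'\in\mathcal F$, some $c\in\mathcal C$ equals one wherever $g>g'$ and zero wherever $g<g'$. Given a good code for $\mathcal C$, the members of $\mathcal F$ are almost nested. One further number then determines them.

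**Lemma 5.5 (Conditional percentiles).** *Suppose $\mathcal F$ has finite VC dimension and $\mathcal C$ compares $\mathcal F$. If $\mathcal C$ is polynomially alignable, then so is $\mathcal F$.*

**Proof.** Fix a target error $\eta$. Draw $m=O((d/\eta)\log(2/\eta))$ samples, and use a fixed rule to choose one member of $\mathcal F$ for each induced labeling. There are at most $N=(m+1)^d$ such representatives. Let $Q$ be the law of a uniformly chosen representative, and let $Q_f$ be the law of the one that agrees with $f$. By construction and Fact 2.1(iii),

$$Q_f\le NQ,\qquad \mathbb E_{g\sim Q_f}\Pr_X[g(X)\ne f(X)]\le\eta/4. \tag{4}$$

Put $\zeta=\eta/(4N)$ and $R=\lceil\zeta^{-2}\rceil$. The encoder sends a code $Z_0$ for $\mathcal C$ with error $\zeta^2/8$. It also draws $g_1,\dots,g_R\sim Q$ independently and sends $U=\frac1R\sum_ig_i(X)$. The sample size and the number of values are polynomial in $1/\eta$.

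Let $W=(\omega,Z_0,U)$, and let $X'$ be a conditionally independent copy of $X$ given $W$. Every binary function $h$ satisfies

$$\mathrm{err}(h\mid W)\le\Pr[h(X)\ne h(X')]\le2\,\mathrm{err}(h\mid W), \tag{5}$$

because $\min\{p,1-p\}\le2p(1-p)\le2\min\{p,1-p\}$. Define

$$A=\Pr_{g\sim Q}[g(X)>g(X')],\qquad B=\Pr_{g\sim Q}[g(X)<g(X')].$$

Suppose $g(X)>g(X')$ and $g'(X)<g'(X')$. The function in $\mathcal C$ that compares $g$ and $g'$ then differs at $X$ and $X'$. By (5), this has probability at most $\zeta^2/4$ for each fixed pair $g,g'$. Hence $\mathbb E[AB]\le\zeta^2/4$.

Next let $u(x)=\mathbb E_{g\sim Q}\,g(x)$, so that $A-B=u(X)-u(X')$. We have $\mathbb E|u(X)-U|\le1/(2\sqrt R)\le\zeta/2$, and $(X',U)$ has the same law as $(X,U)$. Hence $\mathbb E|A-B|\le\zeta$.

Since $A+B\le|A-B|+2\sqrt{AB}$, these bounds give $\mathbb E[A+B]\le2\zeta$. By (4) and (5),

$$\mathrm{err}(f\mid W)\le\Pr[f(X)\ne f(X')]\le\eta/2+N\,\mathbb E[A+B]\le\eta .$$

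This holds for all $D$ and $f$. ∎

Fix an o-minimal expansion of the real field. A class on $\mathbb R^r$ is *definable* if its members are indicators of fibers $\{x:(\theta,x)\in E\}$ of one definable set $E\subseteq\mathbb R^p\times\mathbb R^r$. Write $x=(x',x_r)$. We use two results from van den Dries (1998, Chapters 3 and 5).

- Every definable class has finite VC dimension.
- The set $E$ is a finite union of cells. Each cell is given by a condition $(\theta,x')\in B$ together with either $x_r=\phi(\theta,x')$ or $\phi(\theta,x')<x_r<\psi(\theta,x')$. Here $B,\phi,\psi$ are definable, and either inequality may be absent.

**Proposition 5.6.** *Every definable class is polynomially alignable.*

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Polynomial alignability is preserved by Boolean combinations of a fixed number $k$ of classes, since we can concatenate encoders with error $\eta/k$.

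Extend each $\phi$ and $\psi$ by zero outside its base. By cell decomposition, it suffices to treat classes of the forms

$$\{x:(\theta,x')\in B\},\qquad\{x:x_r>\phi(\theta,x')\},\qquad\{x:x_r<\phi(\theta,x')\}.$$

The first depends only on $x'$, so the induction hypothesis applies to the projected samples.

For the second, the members with parameters $\theta$ and $\theta'$ are compared by the indicator of $\{x:\phi(\theta,x')<\phi(\theta',x')\}$. These indicators form a definable class that depends only on $x'$. The induction hypothesis and Lemma 5.5 apply. The third form is symmetric. ∎

**Proof of Theorem 1.5.** Combine Propositions 5.4 and 5.6 with Theorem 5.2. ∎

**Corollary 5.7 (Dimension one).** *Every class on a finite domain with $\min\{d,d^*\}=1$ has an $(\varepsilon,\delta)$-stitchable learner with length $O(\log(1/\varepsilon))$ and sample size $(\varepsilon\delta)^{-O(1)}$. The constants are absolute.*

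**Proof.** A matrix of VC dimension one has sign rank at most three, by a theorem of Alon, Haussler and Welzl (see Alon, Moran and Yehudayoff, 2016, Theorem 2). Sign rank is unchanged by transposition. In either case, the class is therefore obtained by mapping the domain into $\mathbb R^3$ and applying halfspaces. Apply Theorem 1.5 to halfspaces in $\mathbb R^3$. ∎

## 6 Discussion

Finite dual VC dimension guarantees that a short universal code exists. It does not guarantee that two parties can arrive at the same code from different data. Alignability lies strictly between two familiar conditions. Finite Littlestone dimension is sufficient but not necessary, as thresholds show. Finite VC dimension is not sufficient, as walk segments show. We do not have a combinatorial characterization of the alignable classes.

Three quantitative questions remain. First, for fixed $b$ and $\gamma$, Theorem 3.4 forces only $\Omega(\log^*N)$ private samples on a domain of size $N$. We have not determined the largest possible growth at bounded VC dimension. Second, the bounds in Theorem 1.4 differ by a factor $\log(1/\varepsilon)$. Third, the exponent in the sample bound of Theorem 1.5 grows rapidly with the ambient dimension. It is natural to ask whether halfspaces in $\mathbb R^r$ have stitchable learners with $\mathrm{poly}(r,1/\varepsilon,1/\delta)$ samples.

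Our upper bounds concern samples and bits, and make no claim about running time.

## AI Disclosure

This paper, including its proofs, was written by Claude, an AI model developed by Anthropic. It has not been independently refereed or formally verified.
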